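# Recovery of smooth optimal value functions by a self-certifying kernel policy iteration that needs no initial policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration in a reproducing kernel Hilbert space (RKHS) is used to approximate the optimal value function $v^*$ of infinite-horizon nonlinear control problems. We show that it can be repelled from $v^*$ however dense the collocation points are, and we give a modification that converges without an initial policy. The modification prescribes the Riccati Hessian at the origin and weights each collocation equation by the uncertainty of the current feedback. We assume that $v^*$ lies in an RKHS of $C^3$ functions, that a bound on its norm is given, and that the state cost has a positive definite Hessian at the origin. Each step factorizes one matrix and returns rigorous pointwise error bounds. No invariant domain and no boundary data are required. In dimension $N$, for Sobolev smoothness $s\ge N+3$ and any centers with small fill distance $h_X$, the value error is $O(h_X^{s-1-N/2}|\log h_X|)$ after $O(\log\log(1/h_X))$ steps. This holds on every compact set of states whose optimal trajectories stay in the domain and tend to the origin. For $n$ greedy centers, the error on these sets is $O(n^{-\gamma})$ up to logarithms, provided that the Kolmogorov widths of the gradient functionals decay with an order $\gamma>3/2$. For analytic kernels, convergence extends to the whole domain. The error bounds and rates also hold for smooth stabilizing solutions of Isaacs equations.

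***Key words* —** Value function approximation, policy iteration, reproducing kernel Hilbert spaces, Hamilton–Jacobi–Bellman equation, a posteriori error bounds

***MSC* —** 49L20, 46E22, 65N35, 49M15, 49N35

## 1 Introduction

An optimal feedback law can be read off from the gradient of the value function, so its design is a problem of approximation. We consider the optimal control problem (OCP)

$$
v^*(x):=\inf_{\mathbf u\in L^\infty([0,\infty);\mathbb R^M)}\int_0^\infty\big[h(\mathbf x(t))+\|\mathbf u(t)\|_R^2\big]\,dt,\qquad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\mathbb R^N .
$$

Here $\|u\|_R^2=\langle u,Ru\rangle$, and trajectories that blow up have infinite cost. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for closed balls.

**Assumption 1.** The functions $f,g,h$ are $C^1$ on $\mathbb R^N$, $f(0)=0$, $h(0)=0$, $h>0$ elsewhere, and $R$ is symmetric positive definite.

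On a domain $\Omega$ where the optimal value function (OVF) $v^*$ is $C^1$, it solves the Hamilton–Jacobi–Bellman (HJB) equation [3]

$$
\langle f,\nabla v^*\rangle-\tfrac14\langle g^\top\nabla v^*,R^{-1}g^\top\nabla v^*\rangle+h=0, \tag{1.1}
$$

and the optimal feedback is $u^*=-\frac12R^{-1}g^\top\nabla v^*$. Policy iteration (PI) replaces (1.1) by a sequence of linear equations. Given a feedback $u$, it solves the generalized HJB equation

$$
\mathrm{GHJB}(v,u,x):=\langle f(x)+g(x)u(x),\nabla v(x)\rangle+h(x)+\|u(x)\|_R^2=0
$$

and continues with the feedback $-\frac12R^{-1}g^\top\nabla v$. Completing the square in (1.1) gives an identity that we use throughout:

$$
\mathrm{GHJB}(v^*,u,x)=\|u(x)-u^*(x)\|_R^2. \tag{1.2}
$$

We first review what is known about the convergence of such schemes.

**Exact policy iteration.** The classical theory [4, 5] starts from a feedback that stabilizes the whole domain. Ehring, Azmi and Haasdonk [2] point out that the domain may have to shrink at each step in order to remain forward invariant. Kundu and Kunisch [6] identify the limit under an equicontinuity hypothesis on the gradients of the iterates. The difficulty is that each step can lose a derivative.

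**Policy iteration with viscosity.** Tang, Tran and Zhang [7] prove geometric convergence for a monotone scheme whose discretization error has order $1/2$. Gomes et al. [8] prove global convergence for viscous equations. For small viscosity they give a Nash–Moser criterion that requires a small initial residual.

**Convex relaxations.** The subsolutions of (1.1) form a convex set, and this underlies the kernel methods of [14, 15, 24]. Hamzi and Vaidya [15] prescribe the Riccati Hessian at the origin, as we do below. These methods depend on the convexity of the Hamiltonian.

**Continuation from the origin.** The patchy method of Navasca and Krener [16] extends a power series solution outward, on patches that have to be constructed explicitly.

**Kernel collocation.** For linear first-order equations and kernels of Sobolev order $s$, Giesl and Wendland [13] obtain the residual order $s-1-N/2$. Nonlinear optimal recovery was introduced in [9]. Convergence of the resulting minimizers, and of related minimizers of the residual, is studied in [10, 11, 12]. Our starting point is the work of Ehring, Azmi and Haasdonk [1]. They show that minimal-norm solutions of the collocated verification conditions converge to $v^*$ near the origin, and on all of $\Omega$ for analytic kernels. These are global minimizers of a nonconvex problem, and no rate is given. The method used to compute them is a Gauss–Newton iteration, which coincides with PI in the RKHS (RKHS–PI). Its convergence, with approximation errors taken into account, is left open in [1, Section 6].

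We answer this question in two parts. The first is negative: under the hypotheses of [1, Theorem 4.2], RKHS–PI need not converge even locally (Theorem 3.1). The second is that a diagonal regularization, computed from the power function of the previous step, makes the iteration converge from the Riccati data alone. Suppose that $v^*$ belongs to an RKHS of $C^3$ functions, that its norm is at most a given number, and that $D^2h(0)$ is positive definite. Let $\Omega_*$ be the basin of the optimal closed loop within $\Omega$. We prove the following.

- Every iterate comes with computable bounds on the errors of the value and of the feedback. They are valid on all of $\Omega$ and for all centers (Theorem 3.2).
- For Sobolev smoothness $s\ge N+3$ and small fill distance $h_X$, the value bound reaches the order $s-1-N/2$, up to a logarithm, on compact subsets of $\Omega_*$. This takes $O(\log\log(1/h_X))$ steps, and the computed feedback is stabilizing there (Theorem 4.4).
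- For greedy centers, the order on these sets is, up to logarithms, that of the Kolmogorov widths of the gradient functionals, if it exceeds $3/2$ (Theorem 4.5).

Several ingredients have precedents. Treating a linearization remainder as bounded noise comes from set-membership filtering [17], and a decreasing regularization of Gauss–Newton steps goes back to [18]. Kernel confidence bounds are used to enlarge a trusted region in safe learning [19]. The determinant argument for greedy points is taken from [20]. What we add is a proof that, for the HJB equation, the error bounds spread outward along optimal trajectories and then contract, although the algorithm constructs neither trajectories nor subdomains.

Section 2 describes the conditions at the origin and the set $\Omega_*$. Section 3 presents the two iterations, and Section 4 contains the convergence theorems. Section 5 discusses limitations. Two proofs are deferred to the appendices.

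## 2 Conditions at the origin and the domain of recovery

Let $k$ be a positive definite kernel with RKHS $\mathcal H=\mathcal H_k(\Omega)$ and norm $\|\cdot\|$. Assumption 1 and the following assumption are in force from now on.

**Assumption 2.** The set $\Omega$ is a bounded domain containing $0$, the functions $f,g,h$ are $C^2$ on $\Omega$, and $Q:=\frac12D^2h(0)$ is positive definite. Moreover, $v^*\in\mathcal H\subset C^3(\Omega)$, and a number $\rho\ge\max\{1,\|v^*\|\}$ is given.

By the closed graph theorem, $\|\cdot\|$ controls the $C^3$ norm on each compact subset of $\Omega$.

Equation (1.1) has several solutions in general. In [1] the OVF is selected by positivity. We use the linear condition that positivity implies.

**Lemma 2.1.** *We have $v^*(0)=0$, $\nabla v^*(0)=0$ and $D^2v^*(0)=2P$, where $P$ is the unique positive semidefinite solution of*

$$
A^\top P+PA-PBR^{-1}B^\top P+Q=0,\qquad A=Df(0),\quad B=g(0). \tag{2.1}
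$$

*The Jacobian at $0$ of the optimal closed-loop field $b:=f+gu^*$ is Hurwitz.*

*Proof.* Since $v^*\ge0=v^*(0)$, the gradient vanishes at $0$ and $P:=\frac12D^2v^*(0)$ is positive semidefinite. The quadratic terms of (1.1) give (2.1). For any positive semidefinite solution $P$, the matrix $A_P=A-BR^{-1}B^\top P$ satisfies $A_P^\top P+PA_P\preceq-Q$. Hence $P$ is positive definite and $A_P$ is Hurwitz. Equation (2.1) has at most one symmetric solution with $A_P$ Hurwitz [21], and $Db(0)=A_P$. ∎

Let $\varphi_t$ be the flow of $b$, and put

$$
\Omega_*:=\{x\in\Omega:\ \varphi_t(x)\in\Omega\text{ for all }t\ge0,\ \ \varphi_t(x)\to0\text{ as }t\to\infty\}.
$$

For Sobolev kernels, recovery beyond $\Omega_*$ is impossible in general. Take $f=-x$, $g=0$, $h=|x|^2$, and let $\Omega$ be a disk with a hole. Adding a smooth bump to $h$ inside the hole leaves the data on $\Omega$ unchanged and keeps $v^*$ smooth, but it changes $v^*$ behind the hole.

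By Lemma 2.1, there are an inner product $(\cdot,\cdot)_*$, a closed ball $W\subset\Omega$ about $0$ in the associated norm, and $\lambda>0$ such that

$$
(b(y)-b(z),y-z)_*\le-\lambda|y-z|_*^2\qquad(y,z\in W). \tag{2.2}
$$

**Lemma 2.2 (Perturbed trajectories).** *The set $\Omega_*$ is open. For compact $K\subset\Omega_*$, the set $S_0:=\{0\}\cup\bigcup_{t\ge0}\varphi_t(K)$ is compact. There are $C_0\ge1$ and $r_*>0$ such that the following holds for all $x\in S_0$. First, $|\varphi_t(x)|\le C_0e^{-\lambda t}$. Second, every $C^1$ curve $y:[0,T]\to\Omega$ with $|y(0)-x|\le r_*$ and $|\dot y-b(y)|\le\delta\le r_*$ satisfies*

$$
|y(t)-\varphi_t(x)|\le C_0\big(e^{-\lambda t}|y(0)-x|+\delta\big).
$$

*Proof.* See Appendix A. ∎

## 3 Policy iteration in RKHSs

### 3.1 Policy evaluation by interpolation

For a finite set $X\subset\Omega\setminus\{0\}$, the recovery problem of [1] is

$$
\min_{v\in\mathcal H}\|v\|\quad\text{s.t.}\quad v(0)=0,\quad v\text{ satisfies (1.1) on }X,\quad \alpha|x|^2\le v(x)\le\beta|x|^2\text{ on }X. \tag{3.1}
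$$

RKHS–PI iterates the map $\mathcal T_X$ that sends $v$ to the minimal-norm function $v^+$ with $v^+(0)=0$ and $\mathrm{GHJB}(v^+,-\frac12R^{-1}g^\top\nabla v,\cdot)=0$ on $X$. This iteration can fail even when (3.1) recovers $v^*$ exactly.

**Theorem 3.1 (Instability of RKHS–PI).** *Let $s\ge5$ be an integer, let $k$ be a kernel on $\mathbb R^2$ whose RKHS is $H^s(\mathbb R^2)$ with an equivalent norm, and let $L>1$. There are a smooth bounded domain $\Omega$, an OCP satisfying Assumptions 1 and 2 with $f,g\in H^{s-1}(\Omega)$, and a finite set $X_0$ with the following property. For every finite $X$ with $X_0\subset X\subset\Omega\setminus\{0\}$:*

1. *$v^*$ is the unique solution of (3.1) with $\alpha=\frac12$ and $\beta=2$;*
2. *$\mathcal T_X(v^*)=v^*$, and the derivative of $\mathcal T_X$ at $v^*$ has an eigenvalue below $-L$.*

*Proof.* See Appendix B. ∎

Refining the centers therefore does not help. Since $L$ is arbitrary, no fixed damping factor works for all problems either.

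### 3.2 Policy evaluation weighted by the power function

By (1.2), the OVF satisfies the evaluation equation of *any* policy up to the squared policy error. We will impose that equation only up to this accuracy, and we will bound the policy error by a power function.

Let

$$
\mathcal A:=\{v\in\mathcal H:\ v(0)=0,\ \nabla v(0)=0,\ D^2v(0)=2P\}.
$$

This set contains $v^*$. Write $\mathcal A=v_0+\mathcal H_0$, where $v_0$ is its element of minimal norm and $\mathcal H_0$ consists of the functions in $\mathcal H$ that vanish to second order at $0$. Let $k_0$ be the reproducing kernel of $\mathcal H_0$. Both $v_0$ and $k_0$ are obtained by Hermite interpolation at the origin.

---

**Algorithm 1** (weighted RKHS policy iteration)

**Input:** the bound $\rho$; a floor $\tau>0$; centers $x_1,\dots,x_n\in\Omega$ with weights $\mu_i>0$, $\sum_i\mu_i=1$. The centers and weights may change from step to step.

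**Initialization:** solve (2.1) and compute $v_0$ and $k_0$.

**Main loop:** for $\eta=0,1,2,\dots$

**(1)** Set $u_\eta=-\frac12R^{-1}g^\top\nabla v_\eta$ and $b_\eta=f+gu_\eta$.

**(2)** Define the error bounds $p_\eta,\pi_\eta\ge0$ and the tolerance $\tau_\eta$ by

$$
p_\eta(x)^2=2\rho^2k_\eta(x,x),\qquad
\pi_\eta(x)^2=\tfrac12\rho^2\,\lambda_{\max}\big(R^{-1/2}g(x)^\top\,\nabla_1\nabla_2k_\eta(x,x)\,g(x)R^{-1/2}\big),\qquad \tau_\eta=\pi_\eta^2+\tau .
$$

**(3)** Form $w_i=\langle b_\eta(x_i),\nabla_1k_0(x_i,\cdot)\rangle$, their Gram matrix $\mathcal K$, and

$$
z_i=\mathrm{GHJB}(v_0,u_\eta,x_i),\qquad D=\operatorname{diag}\Big(\frac{\tau_\eta(x_i)^2}{\rho^2\mu_i}\Big).
$$

**(4)** With $w=(w_1,\dots,w_n)^\top$, set

$$
v_{\eta+1}=v_0-w^\top(\mathcal K+D)^{-1}z,\qquad k_{\eta+1}(x,y)=k_0(x,y)-w(x)^\top(\mathcal K+D)^{-1}w(y).
$$

---

The matrix $\mathcal K+D$ is positive definite, so every step is well defined. With $D=0$ the algorithm would be RKHS–PI on $\mathcal A$, which is still unstable in the example of Theorem 3.1 (see Appendix B).

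The algorithm has a variational description. On $\mathcal A$, put $F_0(v)=\rho^{-2}\|v\|^2$ and

$$
F_{\eta+1}(v)=\frac{\|v\|^2}{\rho^2}+\sum_i\mu_i\frac{\mathrm{GHJB}(v,u_\eta,x_i)^2}{\tau_\eta(x_i)^2}.
$$

The quadratic parts of these functionals are $|e|_0^2=\rho^{-2}\|e\|^2$ and

$$
|e|_{\eta+1}^2=\frac{\|e\|^2}{\rho^2}+\sum_i\mu_i\frac{\langle b_\eta(x_i),\nabla e(x_i)\rangle^2}{\tau_\eta(x_i)^2}. \tag{3.2}
$$

They define the ellipsoids $\mathcal E_\eta:=\{e\in\mathcal H_0:|e|_\eta^2\le2\}$.

**Theorem 3.2 (Error bounds at every step).** *Let Assumptions 1 and 2 hold. For all centers, all weights and all $\eta$, we have*

$$
p_\eta(x)=\max_{e\in\mathcal E_\eta}|e(x)|,\qquad \pi_\eta(x)=\max_{e\in\mathcal E_\eta}\tfrac12\|g(x)^\top\nabla e(x)\|_{R^{-1}}, \tag{3.3}
$$

*as well as $\|v_\eta\|\le\sqrt2\rho$ and $v^*-v_\eta\in\mathcal E_\eta$. In particular,*

$$
|v_\eta(x)-v^*(x)|\le p_\eta(x),\qquad\|u_\eta(x)-u^*(x)\|_R\le\pi_\eta(x)\qquad(x\in\Omega). \tag{3.4}
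$$

*Proof.* Define $\mathcal W:\mathbb R^n\to\mathcal H_0$ by $\mathcal Wa=\sum_ia_iw_i$, so that $\mathcal K=\mathcal W^*\mathcal W$. Since $v_0\perp\mathcal H_0$,

$$
\rho^2F_{\eta+1}(v_0+e)=\|v_0\|^2+\|e\|^2+|D^{-1/2}(z+\mathcal W^*e)|^2 .
$$

The Woodbury identity $(I+\mathcal WD^{-1}\mathcal W^*)^{-1}=I-\mathcal W(\mathcal K+D)^{-1}\mathcal W^*$ shows that $v_{\eta+1}$ minimizes $F_{\eta+1}$. It also shows that $\rho^2k_{\eta+1}$ is the reproducing kernel of $(\mathcal H_0,|\cdot|_{\eta+1})$. For the index $0$, both facts hold by definition. This proves (3.3), and it gives

$$
F_\eta(v^*)=F_\eta(v_\eta)+|v^*-v_\eta|_\eta^2 .
$$

The remaining claims therefore follow from $F_\eta(v^*)\le2$. This is clear for $\eta=0$. If it holds for $\eta$, then (3.4) and (1.2) give $|\mathrm{GHJB}(v^*,u_\eta,x_i)|\le\tau_\eta(x_i)$. Hence $F_{\eta+1}(v^*)\le1+\sum_i\mu_i=2$. ∎

## 4 Convergence to the optimal value function

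It remains to show that the error bounds become small. The first feedback $u_0$ need not be stabilizing away from the origin, and there the tolerances may be large.

### 4.1 Propagation of the error bounds

Fix a compact set $K\subset\Omega_*$, take $S_0,C_0,r_*$ from Lemma 2.2, and put $\Lambda=3C_0+1$. Fix an open set $U\supset S_0$ with smooth boundary whose closure lies in $\Omega$. We write $S^r$ for the closed $r$-neighborhood of a set $S$. All radii $r$ below are so small that $r\le\frac12$, $2r\le r_*$ and $S_0^{\Lambda r}\subset U$.

Constants $C,c>0$ may depend on the problem, the kernel and $K$. They do not depend on the centers, on $\eta$ or, unless stated otherwise, on $\rho$. Taylor's theorem gives

$$
|e(x)|\le C\rho|x|^3,\qquad|\nabla e(x)|\le C\rho|x|^2\qquad(x\in U,\ e\in\mathcal E_\eta). \tag{4.1}
$$

We use the Bramble–Hilbert lemma in the following form [22, Chapter 4]. If $B$ is a ball of radius $\ell$, $t$ is an integer and $\phi\in H^t(B)$, then some polynomial $\psi$ of degree less than $t$ satisfies

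$$
\max_B|D^j(\phi-\psi)|\le C\ell^{\,t-N/2-j}|\phi|_{H^t(B)}\qquad(0\le j<t-N/2). \tag{4.2}
$$

**Lemma 4.1 (Extrapolation).** *Let $m=3$, or let $m=s-N/2>3$, where $s$ is an integer with $\mathcal H\subset H^s(\Omega)$. Then, for $x\in S_0$ and $e\in\mathcal H$,*

$$
\max_{B(x,\Lambda r)}|\nabla e|\le \frac Cr\Big(\max_{B(x,r)}|e|+r^m\|e\|\Big).
$$

*Proof.* By Taylor's theorem or by (4.2), there is a polynomial $\psi$ of bounded degree with $|e-\psi|+r|\nabla(e-\psi)|\le Cr^m\|e\|$ on $B(x,\Lambda r)$. Scaling and equivalence of norms give $r\max_{B(x,\Lambda r)}|\nabla\psi|\le C\max_{B(x,r)}|\psi|$. ∎

The next lemma is the central step. It turns accuracy on $S^r$ into accuracy on the larger set $S^{2r}$. We call a nonempty compact set $S\subset S_0$ *invariant* if $\varphi_t(S)\subset S$ for all $t\ge0$.

**Lemma 4.2 (Propagation).** *Let $m$ be as in Lemma 4.1. There are $C,c>0$ with the following property. Let $S$ be invariant, $r\le c/\rho$ and $r^m\le\varepsilon\le cr^2/\rho$. Suppose that $p_\eta\le\varepsilon$ on $S^r$, and put $\delta=C\rho\varepsilon/r$. Then:*

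1. *$\pi_\eta\le\delta$ on $S^{\Lambda r}$.*
2. *Every solution of $\dot y=b_\eta(y)$ with $y(0)\in S^{2r}$ stays in $S^{(\Lambda-1)r}$ and satisfies $|y(t)|\le Ce^{-\lambda t/2}$. Its cost exceeds $v^*(y(0))$ by at most $C\delta^2\log(2+\rho/\delta)$.*
3. *If $E>0$ and $|\langle b_\eta,\nabla e\rangle|\le E$ on $S^{(\Lambda-1)r}$ for all $e\in\mathcal E_{\eta+1}$, then $p_{\eta+1}\le CE\log(2+\rho/E)$ on $S^{2r}$.*

*Proof.* By (3.3) and Lemma 4.1, every $e\in\mathcal E_\eta$ satisfies $|\nabla e|\le C\rho\varepsilon/r$ on $S^{\Lambda r}$. This proves 1. Taking $e=v^*-v_\eta$ also gives $|b_\eta-b|\le\delta$ on $S^{\Lambda r}$. We choose $c$ so small that $\delta\le r$.

For 2, pick $x\in S$ with $|y(0)-x|\le2r$. As long as $y$ remains in $S^{\Lambda r}$, Lemma 2.2 gives $|y(t)-\varphi_t(x)|\le3C_0r=(\Lambda-1)r$. Since $\varphi_t(x)\in S$, the curve never leaves $S^{(\Lambda-1)r}$. The same lemma then gives $|y(t)|\le C(e^{-\lambda t}+\delta)$ for all $t$.

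Define $t_1$ by $e^{-\lambda t_1}=\delta$. Then $|y(t)|\le Ce^{-\lambda t}$ for $t\le t_1$, and $|y(t_1)|\le Cc/\rho$. By (2.2) and (4.1),

$$
\tfrac{d}{dt}|y|_*\le-\lambda|y|_*+C\rho|y|_*^2
$$

near the origin. For small $c$, the norm $|y|_*$ therefore decays at rate at least $\lambda/2$ after $t_1$. This proves the exponential bound.

By (1.2), the excess cost equals $\int_0^\infty\|u_\eta-u^*\|_R^2(y(t))\,dt$. By 1 and (4.1), the integrand is at most $\min\{\delta^2,C\rho^2e^{-\lambda t}\}$. This completes the proof of 2.

For 3, let $e\in\mathcal E_{\eta+1}$. Along the same curve,

$$
e(y(0))=e(y(T))-\int_0^T\langle b_\eta,\nabla e\rangle(y(t))\,dt,
$$

so $|e(y(0))|\le C\rho e^{-\lambda T/2}+ET$. Choose $T=\frac2\lambda\log(2+\rho/E)$ and use (3.3). ∎

### 4.2 Recovery from scattered centers

Let $X=\{x_1,\dots,x_n\}\subset\Omega$ be fixed distinct centers with fill distance $h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. No separation condition is imposed. Let $\mu_i$ be the mass of the Voronoi cell of $x_i$ for the probability measure on $\Omega$ with density proportional to $|x|^{1-N}$. The additional mass near the origin is what starts the iteration.

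We need only one property of these weights:

$$
\sum_{x_i\in B(x,\ell)}\mu_i\ge c\,\ell^N(|x|+\ell)^{1-N}\qquad\text{if }B(x,\ell)\subset\Omega\text{ and }\ell\ge2h_X. \tag{4.3}
$$

It holds because the cells of these centers cover $B(x,\ell/2)$. The next lemma is a weighted sampling inequality in the spirit of [23].

**Lemma 4.3.** *Let $s$ be an integer with $m=s-N/2>1$. There is $c_1\ge1$ such that, for $B=B(x,\ell)\subset\Omega$ with $\ell\ge c_1h_X$ and for $\phi\in H^{s-1}(B)$,*

$$
|\phi(x)|\le C\ell^{-N/2}(|x|+\ell)^{(N-1)/2}\Big(\sum_{x_i\in B}\mu_i\phi(x_i)^2\Big)^{1/2}+C\ell^{\,m-1}|\phi|_{H^{s-1}(B)}.
$$

*Proof.* Take $\psi$ from (4.2) with $t=s-1$. Put $M_0=\max_B|\phi-\psi|$ and $M_1=\max_B|\psi|$. Since $|\nabla\psi|\le CM_1/\ell$ on $B$, we have $|\psi|\ge M_1/2$ on a ball $B'\subset B$ of radius $c\ell$. Thus $|\phi|\ge M_1/2-M_0$ on $B'$. For $c_1=2/c$, inequality (4.3) applies to $B'$ and bounds $M_1/2-M_0$ by the first term of the claim. Finally, $|\phi(x)|\le M_0+M_1$. ∎

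**Theorem 4.4 (Convergence for scattered centers).** *Let Assumptions 1 and 2 hold. Let $s\ge N+3$ be an integer, suppose that $\mathcal H\subset H^s(\Omega)$ and $f,g\in H^{s-1}(\Omega)$, and put $m=s-N/2$. Run Algorithm 1 with the weights above and $\tau=h_X^s$.*

*For every compact $K\subset\Omega_*$ there are $C,c,q>0$, independent of $X$ and $\rho$, such that*

$$
h_X\le c\rho^{-q}\qquad\text{and}\qquad\eta\ge C\rho^q+C\log\log(1/h_X)
$$

*imply*

$$
\max_K|v_\eta-v^*|\le\max_Kp_\eta\le C\rho^qh_X^{m-1}|\log h_X|,\qquad
\max_K\|u_\eta-u^*\|_R\le\max_K\pi_\eta\le C\rho^qh_X^{m-2}.
$$

*Moreover, the feedback $u_\eta$ steers every $x\in K$ exponentially to the origin within $\Omega$, at a cost of at most $v^*(x)+C\rho^qh_X^{2m-4}$.*

*Proof.* We have $m\ge N/2+3\ge7/2$. Put

$$
\theta=\frac{N}{2(m-1)}<1,\qquad\kappa=\min\Big\{\frac{1-\theta}{10},\frac1{s-1}\Big\}.
$$

**Step 1 (One iteration).** Let $S,r,\varepsilon$ satisfy the hypotheses of Lemma 4.2, put $a=\max_{x\in S}|x|$, and let $c_1h_X\le\ell\le r$. Let $e\in\mathcal E_{\eta+1}$ and $\phi=\langle b_\eta,\nabla e\rangle$. The space $H^{s-1}(U)$ is an algebra, and $\|v_\eta\|,\|e\|\le\sqrt2\rho$. Hence $\|\phi\|_{H^{s-1}(U)}\le C\rho^2$.

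For $x\in S^{(\Lambda-1)r}$, the ball $B(x,\ell)$ lies in $S^{\Lambda r}$, where $\tau_\eta\le\delta^2+h_X^s$. By (3.2),

$$
\sum_{x_i\in B(x,\ell)}\mu_i\phi(x_i)^2\le2(\delta^2+h_X^s)^2 .
$$

We apply Lemma 4.3, use $\ell^{-N/2}h_X^s\le\ell^{m}$, and then apply Lemma 4.2(3). This gives

$$
p_{\eta+1}\le C\rho^2\log(1/\ell)\Big[\ell^{-N/2}(a+r)^{(N-1)/2}\frac{\varepsilon^2}{r^2}+\ell^{\,m-1}\Big]\qquad\text{on }S^{2r}. \tag{4.4}
$$

Now fix $r_0=c'\rho^{-4/\kappa}$ with $c'$ small. For $r\le r_0$, each of the finitely many factors of the form $C\rho^2\log(1/r)$ below is then at most $r^{-\kappa}$. The size conditions of Lemma 4.2 also hold whenever $r^m\le\varepsilon\le r^{3-\kappa}$. We assume $c_1h_X\le r_0^2$.

**Step 2 (Start at the origin).** Let $S=\{0\}$ and $r=r_0$. By (4.1), $p_0\le r^{3-\kappa}$ on $B(0,r)$. Suppose that $p_\eta\le r^\alpha$ on $B(0,r)$ for some $\alpha\in[3-\kappa,m]$. Choose $\ell=r^{\sigma}$ with

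$$
\sigma=\max\Big\{1,\frac{\alpha+2\kappa}{m-1}\Big\}\le2 .
$$

The second term in the bracket of (4.4) is then at most $r^{\alpha+2\kappa}$. The first term equals $r^{2\alpha-5/2-(\sigma-1)N/2}$. Since $m-1\ge5/2$, we have $(\sigma-1)N/2\le\theta(\alpha-\frac52+2\kappa)$. The exponent of the first term therefore exceeds $\alpha+2\kappa$ by at least

$$
(1-\theta)(\alpha-\tfrac52)-4\kappa\ \ge\ \tfrac12(1-\theta)-5\kappa\ \ge\ 0 .
$$

Hence $p_{\eta+1}\le r^{\alpha+\kappa}$ on $B(0,2r)$. After at most $m/\kappa$ iterations we have $p_\eta\le r_0^m$ on $B(0,2r_0)$.

**Step 3 (A gain that holds on every invariant set).** Let $\beta=2(m-1)/(s-1)\in(1,2)$ and $r_X=(c_1h_X)^{1/\beta}\le r_0$. For $r\in[r_X,r_0]$, take $\varepsilon=r^m$ and $\ell=r^\beta$ in (4.4). Both terms in the bracket are at most $Cr^{\beta(m-1)}$, and

$$
\beta(m-1)-m=\frac{m(m-3-N/2)+2}{s-1}\ge2\kappa .
$$

Consequently, for every invariant $S$,

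$$
p_\eta\le r^m\text{ on }S^r\quad\Longrightarrow\quad p_{\eta+1}\le C\rho^2r^{\beta(m-1)}\log(1/r)\le r^{m+\kappa}\text{ on }S^{2r}. \tag{4.5}
$$

**Step 4 (Spreading over the basin).** The sets $S_t=\varphi_t(S_0)$ are invariant. For $t_0=\lambda^{-1}\log(C_0/r_0)$ we have $S_{t_0}^{r_0}\subset B(0,2r_0)$. Step 2 thus provides the hypothesis of (4.5) for $S=S_{t_0}$ and $r=r_0$.

Put $\Delta=r_0/(1+\max_{S_0}|b|)$. If $0\le t'\le t\le t'+\Delta$, then $S_{t'}\subset S_t^{r_0}$, and so $S_{t'}^{r_0}\subset S_t^{2r_0}$. By (4.5), each iteration lowers the index $t$ by $\Delta$, until it reaches $0$. After $\lceil t_0/\Delta\rceil\le C\rho^q$ iterations we have $p_\eta\le r_0^m$ on $S_0^{r_0}$.

**Step 5 (Superlinear contraction).** Keep $S=S_0$ and set $r_{j+1}=\max\{r_j^{1+\kappa/m},r_X\}$. By (4.5), the hypothesis for $r_j$ at one iteration implies the hypothesis for $r_{j+1}$ at the next. After $C\log\log(1/h_X)$ iterations the radius equals $r_X$, and it keeps this value. For all later $\eta$, (4.5) gives

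$$
p_\eta\le\varepsilon_X:=C\rho^2h_X^{m-1}|\log h_X|\qquad\text{on }S_0^{r_X}.
$$

**Step 6 (The feedback).** Apply Lemma 4.2 with $S=S_0$, $\varepsilon=\varepsilon_X$ and $r=h_X^{(m-1)/m}\le r_X$. Its size conditions hold if $h_X\le c\rho^{-q}$ with $q$ large. We obtain

$$
\delta=C\rho^3h_X^{m-2+1/m}|\log h_X| .
$$

The factor $h_X^{1/m}$ absorbs the logarithms, so parts 1 and 2 of the lemma give the remaining claims. ∎

The constants depend polynomially on $\rho$, so the norm bound is not needed asymptotically. The choice $\rho=|\log h_X|$ satisfies all conditions once $h_X$ is small. It costs only powers of $|\log h_X|$ in the error and in the number of steps.

### 4.3 Recovery from greedy centers

Fill distances decay slowly in high dimension, and for this reason the centers in [1] are selected greedily. We now give a greedy rule whose convergence order is determined by the Kolmogorov widths of the gradient functionals,

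$$
d_j:=\inf_{V\subset\mathcal H,\ \dim V\le j}\ \sup\{|\nabla e(x)|:\ x\in\Omega,\ e\perp V,\ \|e\|\le1\}.
$$

In iteration $\eta$, let $\xi_x\in\mathcal H_0$ represent the functional $e\mapsto\rho\langle b_\eta(x),\nabla e(x)\rangle/\tau_\eta(x)$. For $j\ge0$, put

$$
G_j=I+\frac1n\sum_{i\le j}\xi_{x_i}\otimes\xi_{x_i},\qquad\omega_j(x)=\langle\xi_x,G_j^{-1}\xi_x\rangle_{\mathcal H}.
$$

The number $\omega_j(x)$ compares the remaining uncertainty of the residual at $x$ with the tolerance there. It is computed from a $j\times j$ Gram matrix. We choose $x_1,\dots,x_n$ successively, repetitions being allowed, so that

$$
\omega_j(x_{j+1})\ge\tfrac12\sup_\Omega\omega_j,\qquad\text{and we set }\mu_i=1/n. \tag{4.6}
$$

**Theorem 4.5 (Convergence for greedy centers).** *Let Assumptions 1 and 2 hold, and suppose that $d_j\le C(1+j)^{-\gamma}$ for all $j\ge0$ and some $\gamma>3/2$. Run Algorithm 1 with $\tau=n^{-1/2}(\log n/n)^\gamma$, selecting $n$ centers by (4.6) in each iteration. Put $\varepsilon_n=n^{-\gamma}(\log n)^{\gamma+1}$.*

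*For every compact $K\subset\Omega_*$ there is a constant $C$, which may depend on $\rho$, such that $n\ge C$ and $\eta\ge C\sqrt n(\log n)^2$ imply*

$$
\max_Kp_\eta\le C\varepsilon_n,\qquad\max_K\pi_\eta\le C\varepsilon_n^{2/3}.
$$

*Moreover, $u_\eta$ steers every $x\in K$ exponentially to the origin within $\Omega$.*

*Proof.* In this proof all constants may depend on $\rho$.

**Step 1 (A determinant bound).** Since $d_0<\infty$ and $\|v_\eta\|\le\sqrt2\rho$, the fields $b_\eta$ are uniformly bounded on $\Omega$. Hence $\|\xi_x\|\le C/\tau$. Let $j=\lfloor n/\log n\rfloor$, and project a nearly optimal subspace for $d_j$ onto $\mathcal H_0$. This gives $V\subset\mathcal H_0$ with

$$
\dim V\le j,\qquad\operatorname{dist}(\xi_x,V)^2\le Cj^{-2\gamma}/\tau^2\le Cn\quad(x\in\Omega).
$$

By Fischer's inequality, $\det G_n$ is at most the product of the determinants of the compressions of $G_n$ to $V$ and to $V^\perp$. We bound the first by the largest eigenvalue and the second by $\det(I+T)\le e^{\operatorname{tr}T}$. This yields

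$$
\log\det G_n\le j\log(1+C/\tau^2)+Cn\le Cn .
$$

On the other hand, the functions $\omega_i$ decrease with $i$, so (4.6) gives

$$
\det G_n=\prod_{i=1}^n\Big(1+\frac{\omega_{i-1}(x_i)}n\Big)\ge\Big(1+\frac{\sup_\Omega\omega_n}{2n}\Big)^n .
$$

Therefore $\sup_\Omega\omega_n\le Cn$. Every $e\in\mathcal E_{\eta+1}$ satisfies $\langle e,G_ne\rangle_{\mathcal H}\le2\rho^2$. By the Cauchy–Schwarz inequality,

$$
|\langle b_\eta,\nabla e\rangle|\le C\sqrt n\,(\pi_\eta^2+\tau)\qquad\text{on }\Omega. \tag{4.7}
$$

**Step 2 (Spreading and contraction).** By (4.1), there is $C_1\ge1$ with $p_0(x)\le C_1|x|^3$ on $U$. Combine (4.7) with Lemma 4.2 for $m=3$. For small $r$, every invariant $S$ and $L=C\sqrt n\log n$, we obtain

$$
p_\eta\le C_1r^3\text{ on }S^r\quad\Longrightarrow\quad p_{\eta+1}\le L(r^4+\tau)\text{ on }S^{2r}. \tag{4.8}
$$

Put $r_+=1/(16L)$ and $r_-=(16L\tau)^{1/3}$. Since $\gamma>3/2$, we have $L^4\tau\to0$, so $r_-\le r_+$ for large $n$. For $r\in[r_-,r_+]$, the bound in (4.8) is at most $(r/2)^3$.

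Apply (4.8) first with $S=\{0\}$ and $r=r_+$. Then proceed as in Step 4 of the previous proof. After $Cr_+^{-1}\log(1/r_+)\le C\sqrt n(\log n)^2$ iterations, the hypothesis of (4.8) holds for $S=S_0$ and $r=r_+$. Each further iteration allows us to replace $r$ by $\max\{r/2,r_-\}$. After $C\log n$ more iterations, and from then on, $p_\eta\le r_-^3\le C\varepsilon_n$ on $S_0^{r_-}$. Lemma 4.2 gives the statements about the feedback. ∎

As an example, consider tensor products of univariate Matérn kernels of integer Sobolev order $s\ge4$. A Fourier expansion on a cube containing $\Omega$ shows that every $\gamma<s-3/2$ is admissible in the width bound. For value functions with this mixed smoothness, the convergence order does not depend on $N$, although the constants may.

### 4.4 Analytic value functions and differential games

For analytic kernels, [1, Theorem 4.1] gives convergence of the global minimizers on all of $\Omega$. The computed iterates and their error bounds also converge on all of $\Omega$, locally uniformly.

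**Corollary 4.6.** *In the setting of Theorem 4.4 or 4.5, fix $\rho$ and suppose that $\mathcal H$ consists of real-analytic functions. Let $h_X\to0$, respectively $n\to\infty$, and choose $\eta$ as in that theorem for some ball $K\subset\Omega_*$ about the origin. Then $p_\eta\to0$ and $\pi_\eta\to0$ uniformly on every compact subset of $\Omega$.*

*Proof.* Choose one function from the ellipsoid $\mathcal E_\eta$ of each run. These functions are bounded in $\mathcal H$. Every subsequence therefore has a further subsequence that converges weakly in $\mathcal H$ and, by the Arzelà–Ascoli theorem, in $C^1$ on compact sets. The limit is analytic and vanishes on $K$, so it vanishes on $\Omega$. Now use (3.3). ∎

The Isaacs equation of nonlinear $H_\infty$ control is (1.1) with an indefinite matrix $R$. Its Hamiltonian is in general neither convex nor concave.

**Corollary 4.7.** *Let $R$ be symmetric and invertible, and drop the positivity conditions on $h$ and $Q$. Let $v^*\in\mathcal H$ be a solution of (1.1) with $\|v^*\|\le\rho$, $v^*(0)=0$, $\nabla v^*(0)=0$ and $Db(0)$ Hurwitz. Keep all other hypotheses. Take for $P$ the stabilizing solution of (2.1), and replace $R$ by $|R|=(R^2)^{1/2}$ in the definition of $\pi_\eta$ and in the weighted norms of the error bounds. Then Theorems 3.2, 4.4 and 4.5 and Corollary 4.6 remain valid, apart from the statement about the cost.*

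*Proof.* The quadratic terms of (1.1) again give $D^2v^*(0)=2P$. Identity (1.2) becomes $\mathrm{GHJB}(v^*,u,x)=\langle u-u^*,R(u-u^*)\rangle$, and its modulus is at most $\|u-u^*\|_{|R|}^2$. Moreover, $\|u_\eta-u^*\|_{|R|}=\frac12\|g^\top\nabla(v_\eta-v^*)\|_{|R|^{-1}}$. Thus the proof of Theorem 3.2 applies. Apart from the cost estimate, Section 4 uses only that theorem, the regularity of the data, (2.2) and Lemma 2.2. ∎

## 5 Conclusion and Outlook

Exact interpolation of the policy evaluation equation can make RKHS–PI unstable at the solution it is meant to compute. We have weighted each equation by the power function of the current feedback and prescribed the Riccati Hessian. For sufficiently smooth value functions in the RKHS, the resulting iteration bounds its own error at every step. It converges with rates on compact subsets of the optimal basin, and it needs no initial policy, invariant domain or boundary condition.

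Several limitations remain. The smoothness we require is higher than in [1], and nonsmooth value functions are not covered. The error bounds are guaranteed only if $\rho\ge\|v^*\|$. The thresholds for $h_X$ and $n$ depend on the problem and may be restrictive. Theorem 4.5 does not count the cost of the maximization in (4.6). Finally, we report no numerical experiments, so the size of the bounds in practice is still to be tested.

## A Proof of Lemma 2.2

By (2.2) with $z=0$, every ball about $0$ for $|\cdot|_*$ that lies in $W$ is forward invariant, and trajectories in $W$ decay at rate $\lambda$. Continuous dependence on the initial state shows that $\Omega_*$ is open. By compactness, there is $T_0$ with $\varphi_{T_0}(K)\subset\frac14W$. It follows that $S_0$ is compact, that $\varphi_{T_0}(S_0)\subset\frac14W$, and that $|\varphi_t(x)|\le C_0e^{-\lambda t}$ on $S_0$.

Put $z(t)=y(t)-\varphi_t(x)$. For $t\le T_0$, Gronwall's inequality gives $|z(t)|\le C(|z(0)|+\delta)$ as long as $y$ stays in a fixed compact neighborhood of $S_0$ in $\Omega$. For small $r_*$, this bound keeps $y$ in that neighborhood and gives $y(T_0)\in\frac12W$ if $T\ge T_0$.

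For $t\ge T_0$, (2.2) gives $\frac d{dt}|z|_*\le-\lambda|z|_*+C\delta$ as long as $y\in W$. For small $r_*$, this keeps $y$ in $W$. Integrating the inequality proves the claim. ∎

## B Proof of Theorem 3.1

Let $f(x)=-x$, $M=1$ and $R=1$. Let $\mathbb D$ be the open unit disk, put $x_1=(\frac34,0)$, and write $w_x=\langle f(x),\nabla_1k(x,\cdot)\rangle$.

**Step 1 (A value function with a finite expansion).** Let $\mathcal S$ be the span of $k(0,\cdot)$ and the functions $w_x$ with $x\in\mathbb D\setminus\{0,x_1\}$. A function orthogonal to $\mathcal S$ vanishes at $0$ and is constant along rays in $\mathbb D$, so it vanishes on $\mathbb D$. Hence every function in $H^s(\mathbb D)$ is the restriction of an element of the closure of $\mathcal S$.

In particular, this closure contains a function $V$ equal to $|x|^2$ on $\mathbb D$. Also, $v\mapsto(v(0),\nabla v(0))$ maps $\mathcal S$ onto $\mathbb R^3$. There is therefore a function

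$$
\bar v=a_0k(0,\cdot)+\sum_{i=1}^{n_0}a_iw_{x_i},\qquad a_1>0,\quad \bar v(0)=0,\quad\nabla\bar v(0)=0,
$$

arbitrarily close to $V$ in $H^s$, with distinct centers $X_0=\{x_1,\dots,x_{n_0}\}\subset\mathbb D\setminus\{0\}$. Since $H^s\subset C^3$, we can arrange that $\frac12|x|^2\le\bar v\le2|x|^2$ and $h:=\langle x,\nabla\bar v\rangle\ge|x|^2$ on the closed disk. Extend $h$ to a $C^2$ function on $\mathbb R^2$ with $h\ge\frac12|x|^2$.

Choose $\chi\in C_c^\infty(\mathbb D)$ with $\chi(x_1)=1$ and $\chi=0$ on the rest of $X_0$. For $\Gamma>0$, put $g=\Gamma\chi\nabla^\perp\bar v$. The $C^1$ function $x\mapsto\int_0^\infty h(e^{-t}x)\,dt$ equals $\bar v$ on $\mathbb D$, and its derivative along every controlled trajectory is $-h$. A trajectory of finite cost comes arbitrarily close to $0$. Hence this function is the OVF, so $v^*=\bar v$ on $\mathbb D$ and $u^*=0$.

**Step 2 (The domain).** Remove from $\mathbb D$ a small closed disk $Z$ that misses $X_0\cup\{0\}$ and whose center $z$ lies between $0$ and $x_1$. Call the resulting domain $\Omega$. Assumptions 1 and 2 hold, and $f,g\in H^{s-1}(\Omega)$.

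In polar coordinates, define $w(r,\vartheta)=\psi(\vartheta)$ for $r>|z|$ and $w=0$ otherwise. Here $\psi$ is smooth, $\psi'(0)\ne0$, and the support of $\psi$ is so small that the jump of $w$ lies in the interior of $Z$. Then $w\in\mathcal H$ vanishes near $0$ and satisfies $\langle f,\nabla w\rangle=0$ on $\Omega$. Since the radial derivative of $\bar v$ at $x_1$ is positive, $\langle g(x_1),\nabla w(x_1)\rangle$ is a nonzero multiple of $\Gamma$.

**Step 3 (Uniqueness of the minimizer).** Let $\zeta\in\mathcal H$ represent $e\mapsto\langle g(x_1),\nabla e(x_1)\rangle$. If $v^*+e$ is feasible for (3.1), then $e(0)=0$ and $\langle f,\nabla e\rangle=\frac14\langle g,\nabla e\rangle^2$ on $X$. The expansion of $v^*$ gives

$$
\langle v^*,e\rangle_{\mathcal H}=\tfrac14a_1\langle\zeta,e\rangle_{\mathcal H}^2\ge0 .
$$

Thus $\|v^*+e\|^2\ge\|v^*\|^2+\|e\|^2$. Since $v^*$ is feasible, this proves 1.

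**Step 4 (Linearization of the iteration).** The feedback of $v^*+e$ is $u=-\frac12\langle g,\nabla e\rangle$. For small $e$, the interpolation functionals $\delta_0$ and $\langle f+gu,\nabla\,\cdot\,\rangle(x)$, $x\in X$, are linearly independent. Let $\Pi_e$ be the orthogonal projection onto the span of their representers. It depends smoothly on $e$.

By (1.2), $v^*$ satisfies the interpolation conditions up to $O(\|e\|^2)$. Hence $\mathcal T_X(v^*+e)=\Pi_ev^*+O(\|e\|^2)$. Since $g$ vanishes on $X_0\setminus\{x_1\}$, the function $v^*+a_1u(x_1)\zeta$ lies in the range of $\Pi_e$. Therefore

$$
\mathcal T_X(v^*+e)=v^*-\tfrac12a_1\langle\zeta,e\rangle_{\mathcal H}\,(I-\Pi_0)\zeta+O(\|e\|^2).
$$

The derivative thus has the eigenvalue $-\frac12a_1\|(I-\Pi_0)\zeta\|^2$. Because $\Pi_0w=0$, we have

$$
\|(I-\Pi_0)\zeta\|\ge\frac{|\langle\zeta,w\rangle_{\mathcal H}|}{\|w\|}=c\,\Gamma,
$$

with $c>0$ independent of $X$ and $\Gamma$. Taking $\Gamma$ large proves 2.

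The function $w$ vanishes near the origin. The same computation therefore applies if the gradient and the Hessian at $0$ are prescribed as well. ∎

## References

1. T. Ehring, B. Azmi, B. Haasdonk. Recovery of the optimal control value function in reproducing kernel Hilbert spaces from verification conditions. arXiv:2512.07477.
2. T. Ehring, B. Azmi, B. Haasdonk. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994.
3. M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations.* Birkhäuser, 1997.
4. G. N. Saridis, C.-S. G. Lee. An approximation theory of optimal control for trainable manipulators. *IEEE Trans. Syst. Man Cybern.* 9 (1979).
5. R. W. Beard, G. N. Saridis, J. T. Wen. Galerkin approximations of the generalized Hamilton–Jacobi–Bellman equation. *Automatica* 33 (1997).
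6. S. Kundu, K. Kunisch. Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints. arXiv:2004.03558.
7. W. Tang, H. V. Tran, Y. P. Zhang. Policy iteration for the deterministic control problems – a viscosity approach. arXiv:2301.00419.
8. D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678.
9. Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.* 447 (2021).
10. P. Batlle, Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. *J. Comput. Phys.* 520 (2025).
11. M. Bacchetta, T. Ehring, B. Haasdonk. On symmetric kernel collocation for nonlinear PDEs. arXiv:2607.06276.
12. Y. Nakano. Convergence of kernel and neural-network methods for Hamilton–Jacobi–Bellman equations on unbounded domains. arXiv:2610.09299.
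13. P. Giesl, H. Wendland. Meshless collocation: error estimates with application to dynamical systems. *SIAM J. Numer. Anal.* 45 (2007).
14. E. Berthier, J. Carpentier, A. Rudi, F. Bach. Infinite-dimensional sums-of-squares for optimal control. arXiv:2110.07396.
15. B. Hamzi, U. Vaidya. Kernel-based LMI approaches to solving the Hamilton–Jacobi–Bellman equation and nonlinear optimal control. arXiv:2603.01084.
16. C. Navasca, A. J. Krener. Patchy solutions of Hamilton–Jacobi–Bellman partial differential equations. In *Modeling, Estimation and Control*, Springer, 2007.
17. E. Scholte, M. E. Campbell. A nonlinear set-membership filter for on-line applications. *Int. J. Robust Nonlinear Control* 13 (2003).
18. A. B. Bakushinskii. The problem of the convergence of the iteratively regularized Gauss–Newton method. *Comput. Math. Math. Phys.* 32 (1992).
19. F. Berkenkamp, M. Turchetta, A. P. Schoellig, A. Krause. Safe model-based reinforcement learning with stability guarantees. *NeurIPS*, 2017.
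20. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
21. P. Lancaster, L. Rodman. *Algebraic Riccati Equations.* Oxford University Press, 1995.
22. S. C. Brenner, L. R. Scott. *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer, 2008.
23. F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74 (2005).
24. E. Berthier, Z. Kobeissi, F. Bach. A stochastic optimization approach to control-affine optimal control problems. arXiv:2609.29265.
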